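# Efficient inference for every design in Birnbaum–Saunders regression with shape less than two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Birnbaum–Saunders regression models whose predictor has an arbitrary linear part and, possibly, a regular nonlinear part of fixed dimension. The second-order bias correction for the shape parameter $\alpha$ can fail once the number $p$ of regression parameters is of order $\sqrt n$. We integrate the linear parameters out of the likelihood instead. For $\alpha<2$, we prove that the resulting estimate of $\alpha$ is asymptotically unbiased, normal and efficient for every sequence of fixed designs with $n-p\to\infty$. Nothing is assumed about $p/n$ or the leverages. In log-linear models with $\alpha<2$, the same likelihood gives asymptotically exact confidence limits for every contrast, and it asymptotically attains the minimax mean squared error available when $\alpha$ is known. For $\alpha\ge2$ these conclusions are proved when $p=o(n)$, and the optimal rate for $\alpha$ is obtained for every design. The main tool is a central limit theorem conditional on an arbitrary linear projection of the errors.

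## 1 Introduction

The distribution of Birnbaum and Saunders (1969) is a standard model for fatigue life; see Balakrishnan and Kundu (2019) for a review. A lifetime $T$ has this distribution, with shape $\alpha$ and median $\eta$, when $\alpha^{-1}(\sqrt{T/\eta}-\sqrt{\eta/T})$ is standard normal. The law of $\log(T/\eta)$ is called sinh-normal. It is symmetric, strongly log-concave for $\alpha<2$, and bimodal for $\alpha>2$.

Rieck and Nedelman (1991) introduced linear regression with sinh-normal errors. Lemonte and Cordeiro (2009) allowed nonlinear predictors and computed the second-order biases of the maximum likelihood estimates (MLEs). With $n$ observations and $p$ regression parameters, they found
$$
B(\widehat\alpha)=-\frac1n\Big\{p\,\frac{2+\alpha^2}{\alpha\psi_1(\alpha)}+\frac\alpha4\Big\},\tag{1}
$$
where $\psi_1(\alpha)/4$ is the information for location in one observation. In their simulations with $n=15$ and $p=4$, the MLE underestimates $\alpha$ by 17 to 19 per cent. All the shapes they simulate or fit are below 2.

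Their aim was to remove the bias without increasing the mean squared error. By (1), this matters most when $p/n$ is not small, which is where an expansion for fixed $p$ gives no guarantee. Section 6 gives designs in which the correction already fails for $p$ of order $\sqrt n$. Under normal errors, dividing the residual sum of squares by $n-p$ solves the corresponding problem for every design. We ask whether Birnbaum–Saunders regression has an equally general solution.

The difficulty goes back to Neyman and Scott (1948). Marginal and restricted likelihoods are classical remedies (Kalbfleisch and Sprott, 1970; Patterson and Thompson, 1971; Fraser, 1979). Their efficiency theory is routine when the data split into small independent strata, but a general design has no such structure. Jiang (1996) studied the normal restricted likelihood under non-normal errors, where it need not be efficient. Sartori (2003) treated modified profile likelihoods in stratified models, and Tang and Reid (2021) justified Laplace approximations to marginal posteriors for $p=O(n^a)$, $a<1/2$.

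For regression M-estimates, Huber (1973) and Portnoy (1985) require $p/n\to0$. El Karoui et al. (2013) and Donoho and Montanari (2016) allow proportional growth with random designs. The closest fixed-design work is that of Lei et al. (2018). They prove coordinatewise normality of M-estimates under design conditions that they verify for realizations of random matrices, and they show that normality can fail otherwise. In the related problem of estimating a parametric law for random coefficients, Lee and Deb (2026) obtain efficiency for random designs with $p=o(n^{2/3})$, and for $p=o(n^{3/4})$ after debiasing.

We show that, for $\alpha<2$, the exact restricted likelihood is efficient with no condition on the linear design except $n-p\to\infty$. This holds for $\alpha$, also in the presence of a regular nonlinear term of fixed dimension (Theorem 1). It holds for every contrast of a log-linear model, including contrasts with no normal limit (Theorem 2). Nonlinear parameters attached to independently sampled covariates have the usual normal limit theory (Theorem 3). For $\alpha\ge2$, Theorems 1 and 2 are proved when $p=o(n)$, and a weaker result covers every design (Theorem 4).

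The obstacle is that local asymptotic normality is not in general inherited by a statistic (see Le Cam and Yang, 1988). We must show that the score is nearly normal, with nonrandom variance, conditionally on the residuals from an arbitrary projection.

Section 2 defines the model and bounds its scores. Section 3 proves the conditional central limit theorem, and Section 4 uses it to expand the restricted likelihood. Section 5 contains the main theorems, Section 6 treats special models, and Section 7 concludes.

## 2 Model specification

Consider the partially nonlinear model
$$
y=Z\lambda+g(\gamma)+\varepsilon,\qquad \varepsilon_i=2\,\mathrm{arcsinh}(\alpha\xi_i/2),\tag{2}
$$
where $\xi_1,\dots,\xi_n$ are independent standard normal variables. Here $Z$ is any known $n\times q$ matrix of rank $q$, $\lambda\in\mathbb R^q$, and $\gamma\in\Gamma\subset\mathbb R^k$ with $k\ge0$ fixed. Thus $p=q+k$. Each error has density $e^{-V}$, where
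$$
V(x)=\alpha^{-2}(\cosh x-1)-\log\cosh(x/2)+\log(\alpha\sqrt{2\pi}),\qquad V''\ge\alpha^{-2}-\tfrac14 .
$$

Put $m=n-q$, and let $A$ be an $m\times n$ matrix with $AA^\top=I$ and $AZ=0$. Write $\Pi=A^\top A$, $H=I-\Pi$ and $\pi_i=\Pi_{ii}$. Then $\sum_j\Pi_{ij}^2=\pi_i$ and $\sum_i\pi_i=m$. Let $f_\alpha$ be the density of $R=A\varepsilon$. The restricted likelihood is
$$
L(\gamma,\alpha)=f_\alpha\big(A\{y-g(\gamma)\}\big)\ \propto\int_{\mathbb R^q}\exp\Big\{-\sum_iV\big(y_i-z_i^\top\lambda-g_i(\gamma)\big)\Big\}\,d\lambda .
$$
We denote its Fisher informations by $K_\alpha$ and $K_\gamma$. Fix a compact interval $\mathcal A\subset(0,\infty)$, and let $(\check\gamma,\check\alpha)$ maximize $L$ over $\Gamma\times\mathcal A$.

All limits are along sequences of models with $m\to\infty$. The quantities $n,Z,g$ and the true parameters may vary along the sequence, with $\alpha$ in a compact subset of the interior of $\mathcal A$. Positive constants $c,C$ do not depend on the design. When $k>0$, we impose a standard condition on the nonlinear part.

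**Condition (G).** The set $\Gamma$ is a closed rectangle and $g$ is continuously differentiable. There are $c_0>0$ and numbers $\nu=\nu_m>0$ such that $\nu\,\mathrm{dist}(\gamma,\partial\Gamma)\to\infty$ and
$$
c_0\nu|\gamma'-\gamma''|\le|A\{g(\gamma')-g(\gamma'')\}|\le\nu|\gamma'-\gamma''|\qquad(\gamma',\gamma''\in\Gamma).
$$

Scalar functions act on vectors coordinatewise. We write $\|\cdot\|_r$ for the $L^r$ norm of Euclidean length, $|a|_4=(\sum a_i^4)^{1/4}$, and
$$
[G]=\big\{\mathbb E\,\mathrm{tr}\big((\nabla^2G)^4\big)\big\}^{1/4}.
$$
For $r\ge2$ and independent centred $\zeta_i$, the Poincaré and Marcinkiewicz–Zygmund inequalities give
$$
\|G(\varepsilon)-\mathbb EG(\varepsilon)\|_r\le C_r\|\nabla G\|_r,\qquad
\Big\|\sum a_i\zeta_i\Big\|_r\le C_r|a|\max_i\|\zeta_i\|_r.\tag{3}
$$
The first holds because $\varepsilon$ is an $\alpha$-Lipschitz function of $\xi$. It also holds for any density $e^{-W}$ with $\nabla^2W\ge\rho I$, with a constant depending only on $r$ and $\rho$ (Bakry et al., 2014).

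The first three derivatives of $V$ are bounded by $C\cosh x$, and $\cosh\varepsilon_i=1+\alpha^2\xi_i^2/2$ has all moments. Hence, for nonrandom $a$ with $|a|\le C$,
$$
\sum_i\{V(\varepsilon_i-a_i)-V(\varepsilon_i)\}=-a^\top V'(\varepsilon)+O\Big(\sum_ia_i^2\cosh\varepsilon_i\Big)=O_P(1).\tag{4}
$$
So the laws of bounded shifts of $\varepsilon$, or of $R$, are contiguous to the unshifted laws.

Use local coordinates $\theta=(u,h)$ and $\alpha_h=\alpha e^{h/\sqrt m}$, and define
$$
\ell(u,h)=\log\frac{L(\gamma+u/\nu,\alpha_h)}{L(\gamma,\alpha)},\qquad
\Delta=\Delta(R)=\partial_h\ell(0,0),\qquad J=\mathbb E\Delta^2=\frac{\alpha^2K_\alpha}m .
$$
At fixed $\xi$ we have $\partial\varepsilon/\partial\log\alpha=b(\varepsilon)$, where $b(x)=2\tanh(x/2)$. Only the component $\Pi b$ moves $R$. Much as Artstein et al. (2004) do for marginal Fisher information, we therefore work with
$$
S=m^{-1/2}\Big\{V'(\varepsilon)^\top\Pi b(\varepsilon)-\sum_i\pi_ib'(\varepsilon_i)\Big\},\tag{5}
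$$
which is an even function of $\varepsilon$.

**Lemma 1.** *For every shape and design:*

(a) *$\|S\|_r+\|\nabla S\|_r\le C_r$, $[S]\le Cm^{-1/4}$, and $\mathbb Ee^{isS}-\exp(-s^2\mathbb ES^2/2)\to0$ for each real $s$.*

(b) *$\Delta=\mathbb E(S\mid R)$. At $h=0$, $\partial_h^2f_{\alpha_h}(R)/f_\alpha(R)=\mathbb E(S^2\mid R)-\mathbb ES^2+o(1)$ in $L^2$.*

(c) *$c\le J\le C$.*

*Proof.* Integration by parts gives
$$
\mathbb E(S\phi)=m^{-1/2}\,\mathbb E(\nabla\phi^\top\Pi b),\tag{6}
$$
so $\mathbb ES=0$. Writing $V_i''=V''(\varepsilon_i)$, and similarly for the other derivatives, we have
$$
\sqrt m\,\partial_iS=V_i''(\Pi b)_i+b_i'(\Pi V')_i-\pi_ib_i'',
$$
$$
\sqrt m\,\partial_i\partial_jS=\Pi_{ij}(V_i''b_j'+b_i'V_j'')+\delta_{ij}\{V_i'''(\Pi b)_i+b_i''(\Pi V')_i-\pi_ib_i'''\}.
$$
Since $b$ and $V'$ are odd, (3) bounds the $L^r$ norms of the first line and of the expression in braces by $C_r\sqrt{\pi_i}$. The fourth power of the Schatten 4-norm of $\mathrm{diag}(V'')\Pi$ is $\sum_{ij}\Pi_{ij}^2(V_i''V_j'')^2$, which has mean $O(m)$. As $|b'|\le1$, the bounds in (a) follow.

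Let $Q=m^{-1/2}\nabla S^\top\Pi b$. Then $\mathbb EQ=\mathbb ES^2$ by (6), and by (3)
$$
\|Q-\mathbb EQ\|_2\le Cm^{-1/2}\big([S]\,\|\Pi b\|_4+\|\nabla S\|_2\big)\le Cm^{-1/4}.
$$
Also $\mathbb E(Se^{isS})=is\,\mathbb E(Qe^{isS})$. Solving this differential equation for the characteristic function gives, for any constant $\kappa\ge0$,
$$
|\mathbb Ee^{isS}-e^{-\kappa s^2/2}|\le\tfrac12s^2\,\mathbb E|Q-\kappa|.\tag{7}
$$
This completes (a).

For a smooth compactly supported $\psi$, differentiate at fixed $\xi$ and use (6) and $A\Pi=A$. This gives
$$
\partial_h\mathbb E\psi(R)=\mathbb E\{\psi(R)S\},\qquad
\partial_h^2\mathbb E\psi(R)=\mathbb E\{\psi(R)(S^2-Q+\dot S)\},
$$
where $\dot S$ is the total derivative of $S$ in $h$ at fixed $\xi$. The diagonal terms of (5) are $m^{-1/2}\pi_i(\xi_i^2-1)$, which do not depend on $h$. Hence $\dot S=m^{-1}\sum_{i\ne j}\Pi_{ij}\,\omega(\xi_i,\xi_j)$, where $\omega$ is odd in each argument and has bounded second moment. Thus $\mathbb E\dot S^2\le C/m$, and (b) follows.

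Finally, $J\le\mathbb ES^2\le C$. Let $\sigma^2=\mathbb E\varepsilon_1^2$, so that $\partial\sigma^2/\partial\log\alpha=2\mathbb E\varepsilon_1b(\varepsilon_1)\ge c$. The statistic $|R|^2/\sqrt m$ has mean $\sqrt m\,\sigma^2$ and, by (3), bounded variance. The Cramér–Rao inequality gives $J\ge c$. ∎

Let $\varpi$ be the probability measure on $\Gamma\times\mathcal A$ proportional to $L(\gamma',\alpha')\,d\gamma'\,d\alpha'/\alpha'$. In local coordinates its density is proportional to $e^{\ell}$. The next lemma follows the method of Ibragimov and Has'minskii (1981).

**Lemma 2.** *Assume (G). For every shape, $e^\ell$ is equicontinuous in probability on bounded sets. For all $N,M\ge1$,*
$$
\Pr\{e^{\ell(\theta)}\ge|\theta|^{-N}\text{ for some }|\theta|\ge M\}\le C_NM^{-N}.\tag{8}
$$
*Moreover, $\Pr(\int e^\ell d\theta\le\epsilon)\le C\epsilon^c$ and $\mathbb E\int|\theta|^Nd\varpi\le C_N$. The same statements hold with $h$ fixed at zero.*

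*Proof.* Put $r=k+2$ and $Y=e^{\ell/r}$. At any parameter value, the score for a coordinate of $u$ has the form $\mathbb E(a^\top V'\mid R)$ with $|a|\le1$. By (3) and Lemma 1,
$$
\mathbb E|\nabla Y(\theta)|^r=r^{-r}\,\mathbb E_\theta|\nabla\ell(\theta)|^r\le C.
$$
On each unit cube in the parameter domain, Morrey's inequality therefore gives
$$
|Y(\theta)-Y(\theta')|\le\Omega|\theta-\theta'|^{1/r},\qquad\mathbb E\Omega^r\le C.\tag{9}
$$
Since $Y(0)=1$, this proves equicontinuity and the lower bound on $\int e^\ell$.

Now let $|\theta|\ge1$. Under $\theta$, the vector $R^*=A\{y-g(\gamma)\}$ has mean $v$ with $c_0|u|\le|v|\le|u|$. If $|v|^2\ge|h|$, consider the statistic $v^\top R^*/|v|$. Otherwise consider $|R^*|^2/\sqrt m$, whose means under $0$ and $\theta$ differ by at least $c|h|-|h|/\sqrt m$. In both cases, for large $m$, the two means differ by at least $c|\theta|^{1/2}$, and all central moments are bounded by (3).

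There is therefore a test between $0$ and $\theta$ whose errors decay faster than every power of $|\theta|$. The affinity $\mathbb Ee^{\ell/2}$ is at most the sum of the square roots of the two errors. So $\mathbb EY(\theta)\le(\mathbb Ee^{\ell/2})^{2/r}$ also decays faster than every power.

Take a unit cube at distance $d\ge1$ from the origin. If $\sup Y\ge d^{-N}$ and $\Omega\le d^N$ on this cube, then (9) shows that the integral of $Y$ over it is at least $cd^{-CN}$. Markov's inequality gives $\Pr(\sup Y\ge d^{-N})\le C_Nd^{-N}$. Summing over cubes, with $N$ arbitrary, proves (8).

Outside the event in (8), $\int_{|\theta|\ge M}e^\ell\le CM^{k+1-N}$ for $N>k+1$. Taking $\epsilon=M^{-N/2}$ shows that $\mathbb E\varpi(|\theta|\ge M)$ decays faster than every power of $M$. The same argument applies on $h=0$. ∎

## 3 A conditional central limit theorem

The result of this section is not specific to the sinh-normal law. For each $m$, let $W$ be a smooth even function with $W''$ constant outside a compact set and
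$$
\rho\le W''\le\Lambda,\qquad|W'''|\le\Lambda,\qquad1\le\Lambda=o(\log^2m),
$$
where $\rho>0$ is fixed. Let $X$ have any number of independent coordinates with density $e^{-W}$. Let $\Pi$ be any orthogonal projection, and put $H=I-\Pi$. The diffusion
$$
dX_t=-HW'(X_t)\,dt+\sqrt2\,H\,dB_t,\qquad X_0=X,
$$
is stationary and reversible, and it leaves $\Pi X$ fixed. Write $\mathcal L$ for its generator. For a smooth function $S$ whose derivatives grow at most polynomially, put $S_t=e^{t\mathcal L}S$. The drift has bounded derivatives of all orders, so $S_t$ has the same regularity.

**Proposition 1.** *Suppose that $\|\nabla S\|_4\le C$, $[S]\le Cm^{-c}$, and*
$$
\int_0^{\log m}|H\,\mathbb E\nabla S_t|_4\,dt\le Cm^{-c}.\tag{10}
$$
*Condition (10) holds automatically if $S$ is even. Let $F=\mathbb E(S\mid\Pi X)$ and $\kappa=\mathbb E(S-F)^2$. Then, for each real $s$,*
$$
\mathbb E\big|\mathbb E(e^{is(S-F)}\mid\Pi X)-e^{-\kappa s^2/2}\big|\to0.\tag{11}
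$$
*There are also smooth functions $G$, even if $S$ is even, with $\|G-F\|_2\to0$ and $[G]\to0$.*

The diffusion is used as in Helffer and Sjöstrand (1994) and Naddaf and Spencer (1997). Deducing normality from a small Hessian is the idea of Chatterjee (2009), and Chebyshev polynomials of Markov operators appear in Carne (1985). The step that removes all conditions on $\Pi$ is to close the Hessian estimate by symmetry, in (12).

*Proof.* If $S$ is even, so is $S_t$. Then $\mathbb E\nabla S_t=0$, which gives (10).

*Step 1: growth of the Hessian.* Put $\tau=1/\Lambda$. The Jacobian $\Phi_t=\partial X_t/\partial X_0$ solves $\dot\Phi_t=-H\,\mathrm{diag}\{W''(X_t)\}\Phi_t$, so its operator norm is at most $e$ for $t\le\tau$. We have $\nabla S_t(x)=\mathbb E_x\{\Phi_t^\top\nabla S(X_t)\}$.

The second variation of $X_t$ in directions $a,a'$ solves the same linear equation with source $-H\{W'''(X_t)\circ\Phi_ta\circ\Phi_ta'\}$, where $\circ$ is the coordinatewise product. Variation of constants and the Markov property give
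$$
\nabla^2S_t(x)=\mathbb E_x\{\Phi_t^\top\nabla^2S(X_t)\Phi_t\}
-\int_0^t\mathbb E_x\big[\Phi_s^\top\mathrm{diag}\{W'''(X_s)\circ H\nabla S_{t-s}(X_s)\}\Phi_s\big]ds .
$$
Apply (3), with $r=4$, to each coordinate of $H\nabla S_t$:
$$
\mathbb E|H\nabla S_t-H\mathbb E\nabla S_t|_4^4\le C\,\mathbb E\sum_i|\nabla^2S_t\,He_i|^4\le C[S_t]^4.\tag{12}
$$
Here we used $\sum_i|Be_i|^4\le\mathrm{tr}\{(B^\top B)^2\}$. Jensen's inequality and stationarity now give, for $t\le\tau$,
$$
[S_t]\le e^2[S]+C\Lambda\int_0^t\big([S_s]+|H\mathbb E\nabla S_s|_4\big)\,ds.
$$
Apply Gronwall's inequality, and restart at times $\tau,2\tau,\dots$. For integers $1\le d\le\log m$, we obtain
$$
\|\nabla S_t\|_4\le Ce^d,\qquad[S_t]\le C^d\Lambda m^{-c}\qquad(t\le d\tau).\tag{13}
$$

*Step 2: approximation of $F$.* Given $\Pi X$, the law of $X$ is $\rho$-strongly log-concave on an affine subspace. It therefore has spectral gap at least $\rho$ (Bakry et al., 2014). The nonnegative self-adjoint operator $T=e^{\tau\mathcal L}$ thus fixes functions of $\Pi X$, and its spectrum on their orthogonal complement lies in $[0,e^{-\rho\tau}]$.

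Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$, and put
$$
\varphi(x)=\frac{\mathrm{Ch}_d(e^{\rho\tau}x)}{\mathrm{Ch}_d(e^{\rho\tau})}=\sum_{j=0}^d\varphi_jx^j,\qquad G=\varphi(T)S.
$$
Then $\varphi(1)=1$ and $\sum|\varphi_j|\le(3e)^d$. Since $\cosh x\le e^{x^2/2}$, the denominator is at least $\frac12e^{d\sqrt{2\rho\tau}}$. Hence
$$
\|G-F\|_2\le Ce^{-d\sqrt{2\rho/\Lambda}}.\tag{14}
$$

*Step 3: conditional normality.* We have $S-G=-\mathcal Lw$, where $w=\sum_j\varphi_j\int_0^{j\tau}S_t\,dt$. By (13), the functions $G$, $S-G$ and $w$ have gradients bounded by $C^d$ in $L^4$, and their seminorms $[\cdot]$ are at most $C^d\Lambda m^{-c}$. Let $Q=\nabla w^\top H\nabla(S-G)$. By (3),
$$
\|Q-\mathbb EQ\|_2\le C\big([w]\,\|\nabla(S-G)\|_4+[S-G]\,\|\nabla w\|_4\big)\le C^d\Lambda m^{-c}.
$$
Take $d=\lfloor c_1\log m\rfloor$ with $c_1>0$ small. Then this bound and $[G]$ tend to zero. So does (14), because $\Lambda=o(\log^2m)$.

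Integration by parts on each affine subspace gives $\mathbb EQ=\mathbb E(S-G)^2=\kappa+o(1)$ and
$$
\mathbb E\{(S-G)e^{is(S-G)}\mid\Pi X\}=is\,\mathbb E\{Qe^{is(S-G)}\mid\Pi X\}.
$$
Apply (7) conditionally, take expectations, and use (14) to replace $G$ by $F$. ∎

## 4 Expansion of the restricted likelihood

The main results use the following condition.

**Condition (U).** Either $\limsup\alpha<2$, or $q=o(n)$.

**Proposition 2.** *Under (G) and (U), $\Delta/\sqrt J\to N(0,1)$ in law, and for each $M$*
$$
\sup_{|\theta|\le M}\big|e^{\ell(u,h)}-e^{\ell(u,0)}e^{h\Delta-Jh^2/2}\big|\to0\quad\text{in probability}.\tag{15}
$$

*Proof.* It is enough to prove the following, for fixed $h$ and bounded nonrandom $v\in\mathbb R^m$:

(i) $\Delta/\sqrt J\to N(0,1)$;

(ii) $\log\{f_{\alpha_h}(R)/f_\alpha(R)\}=h\Delta-Jh^2/2+o_P(1)$;

(iii) $\Delta(R-v)-\Delta(R)=o_P(1)$.

Indeed, contiguity of shifts allows $R$ to be replaced by $R-v$ in (ii). With $v=A\{g(\gamma+u/\nu)-g(\gamma)\}$, (iii) then gives (15) pointwise. Lemma 2 makes the convergence uniform.

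Steps 1–4 treat the case $\limsup\alpha<2$.

*Step 1: reduction to $n\le2m^5$.* Call a column $a_i$ of $A$ small if $|a_i|^2=\pi_i\le m^{-4}$. At most $m^5$ columns are not small. Write the spectral decomposition $\sum_{\rm small}a_ia_i^\top=\sum_{j\le m}s_jw_jw_j^\top$, where $0\le s_j\le1$. Replace the small columns by $m^4$ copies of each $m^{-2}\sqrt{s_j}\,w_j$. The new matrix $A^\sharp$ has orthonormal rows and at most $2m^5$ columns. We claim that its residual density satisfies
$$
\sup_{\alpha\in\mathcal A}\int|f_\alpha-f_\alpha^\sharp|\le C/m.\tag{16}
$$

Following Lindeberg, replace the errors attached to the small columns of $A$, one at a time, by $N(0,\sigma^2)$ variables. Do the same for the new columns of $A^\sharp$. Both procedures end at the same law.

To bound one replacement, note that $a_i=\sum_{j\ne i}t_ja_j$, where $t_j=a_j^\top a_i/(1-\pi_i)$ and $|t|^2=\pi_i/(1-\pi_i)$. Let $\zeta_j$, $j\ne i$, be the other errors at that stage, with densities $e^{-V_j}$. Adding $xa_i$ to $\sum_{j\ne i}a_j\zeta_j$ amounts to shifting $\zeta$ by $xt$. For $|\psi|\le1$, the third derivative of $x\mapsto\mathbb E\psi(xa_i+\sum_{j\ne i}a_j\zeta_j)$ is therefore bounded by
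$$
\mathbb E\Big|\Big(\sum t_jV_j'\Big)^3-3\Big(\sum t_jV_j'\Big)\sum t_j^2V_j''+\sum t_j^3V_j'''\Big|\le C\pi_i^{3/2}.
$$
The exchanged variables have the same first two moments. The total cost is at most $C\sum_{\rm small}\pi_i^{3/2}\le C/m$, which proves (16).

By Lemma 1, both densities have second $h$-derivatives bounded in $L^1$. A difference quotient with increment $m^{-1/2}$ shows that their first derivatives differ by $O(m^{-1/2})$ in $L^1$. Hence $\Delta-\Delta^\sharp=o_P(1)$, and the bounded fourth moments give $J-J^\sharp\to0$. Together with (16) and contiguity of shifts, this transfers (i)–(iii) from $A^\sharp$ to $A$. We may now assume $n\le2m^5$.

*Step 2: proof of (i).* Fix $\rho>0$ with $V''\ge\rho$, and define $x_0$ by $\cosh x_0=30\log m$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$ and bounded derivative. It equals one on $|x|\le x_0$ and zero on $|x|\ge x_0+1$. Define an even density $e^{-W}$ by
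$$
W''=\chi V''+(1-\chi)\rho .
$$
It satisfies the assumptions of Section 3 with $\Lambda=C\log m$.

For large $m$ we have $V(x_0)\ge6\log m$, and $V'(x_0)\to\infty$. By convexity, both $e^{-V}$ and $e^{-W}$ put mass $O(m^{-6})$ outside $[-x_0,x_0]$, and they are proportional inside. Their $n$-fold products are therefore within $O(1/m)$ in total variation. The same convexity bound shows that $\cosh x$ has bounded moments under $e^{-W}$. Also $|W^{(j)}|\le C\cosh x$ for $j=1,2,3$.

Define $\widetilde S$ by (5) with $W$ in place of $V$. It is even, and under the new law it satisfies the derivative bounds of Lemma 1(a), by the same calculation. Proposition 1 gives (11), with a tight statistic $F=F(R)$ and bounded $\kappa$.

For bounded $\phi$, the quantity
$$
\mathbb E|\mathbb E(\phi\mid R)|=\sup_{|\psi|\le1}|\mathbb E\psi(R)\phi|
$$
is continuous in the total variation distance. Moreover, $S=\widetilde S$ with probability tending to one. So (11) holds for $S$, with the same $F$ and $\kappa$, under the sinh-normal law.

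Since $\mathbb ES^4\le C$ and $F$ is tight, the first two conditional moments of $S-F$ converge as well. Thus $\Delta-F=o_P(1)$ and $\mathrm{Var}(S\mid R)-\kappa=o_P(1)$. The conditional variance is bounded in $L^2$ and has mean $\mathbb ES^2-J$. Therefore
$$
\kappa=\mathbb ES^2-J+o(1),\qquad\mathbb E|\mathrm{Var}(S\mid R)-\kappa|\to0.\tag{17}
$$
Finally, $\mathbb Ee^{isS}=e^{-\kappa s^2/2}\,\mathbb Ee^{is\Delta}+o(1)$. Lemma 1(a) and (17) yield (i).

*Step 3: proof of (ii).* Write $l(h)=\ell(0,h)$, and let $j(h)\le C$ be the value of $J$ at $\alpha_h$. Lemma 1(b) and (17) hold along every admissible sequence of shapes, so
$$
\sup_{|h|\le M}\mathbb E_h|l''(h)+j(h)|\to0.
$$
Consequently $\delta=\int_{-M}^Me^{l}|l''+j|\,dh$ tends to zero in $L^1$ under $h=0$.

Put $\Psi(h)=\int_0^h(h-s)j(s)\,ds$. On the event $|\Delta|\le M'$, set $M''=MM'+CM^2+2$. As long as $l\ge-M''$ between $0$ and $h$, Taylor's formula gives
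$$
|l(h)-h\Delta+\Psi(h)|\le Me^{M''}\delta .
$$
If the right side is below one, this prevents $l$ from reaching $-M''$ on $[-M,M]$. Hence
$$
l(h)=h\Delta-\Psi(h)+o_P(1).\tag{18}
$$

Starting the same argument from $\alpha_h$ shows that $l(h)$ is also tight under $\alpha_h$. The two laws are thus mutually contiguous, and $e^{l(h)}$ is uniformly integrable. Every subsequential limit in (18) satisfies $\mathbb Ee^{h\Delta_\infty}=e^{\Psi_\infty(h)}$. By (i), $\Psi(h)=Jh^2/2+o(1)$, which proves (ii).

*Step 4: proof of (iii).* We may work under the truncated product law, with density $\widetilde f$. Let $a=A^\top v$, and take $G$ from Proposition 1. Then $G(X)-\Delta(AX)=o_P(1)$. Since (4) also holds for $W$, the same is true at $X-a$.

The function $a^\top\nabla G$ is odd, so $\|a^\top\nabla G\|_2\le C[G]\to0$. For $0<\epsilon<1$, consider the event $E=\{\widetilde f(X-a)\ge\epsilon\widetilde f(X)\}$. On $E$, log-concavity gives $\widetilde f(X-sa)\ge\epsilon\widetilde f(X)$ for $0\le s\le1$. Therefore
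$$
\mathbb E\{|G(X-a)-G(X)|1_E\}\le\epsilon^{-1}\mathbb E|a^\top\nabla G|\to0.
$$
By (4), $\Pr(E)$ is uniformly close to one when $\epsilon$ is small. This proves (iii).

*Step 5: the case $q=o(n)$, with any shape.* The score of the errors themselves is $S_0=m^{-1/2}\sum(\xi_i^2-1)$, and $\Delta=\mathbb E(S_0\mid R)$. Given $\epsilon>0$, choose a smooth, even, compactly supported $\phi$ with $\mathrm{Var}\{\xi_1^2-\phi(\varepsilon_1)\}\le\epsilon$. The gradient of $\sum_i\{\phi(\varepsilon_i)-\phi((\Pi\varepsilon)_i)\}$ is
$$
H\phi'(\varepsilon)+\Pi\{\phi'(\varepsilon)-\phi'(\Pi\varepsilon)\},
$$
and its mean square is at most $C_\phi q$. Since $\Pi\varepsilon$ is a function of $R$, (3) gives $\mathbb E(S_0-\Delta)^2\le C\epsilon+C_\phi q/m$. Thus $\|S_0-\Delta\|_2\to0$ and $J\to2$, which gives (i).

The likelihood ratio of the errors is uniformly integrable and equals $\exp\{h\Delta-h^2+o_P(1)\}$. Conditioning it on $R$ gives (ii). As in (4), a bounded shift changes $S_0$ by $O_P(m^{-1/2})$, and (iii) follows by contiguity. ∎

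## 5 Estimates of $\alpha$ and $\gamma$

We first treat the shape.

**Theorem 1.** *In model (2), assume (G), (U) and $n-p\to\infty$, with $Z$ otherwise arbitrary.*

(a) *$K_\alpha$ is of exact order $n-p$, and $K_\alpha^{1/2}(\check\alpha-\alpha)\to N(0,1)$ in law and in all moments. In particular,*
$$
\mathbb E\check\alpha-\alpha=o\{(n-p)^{-1/2}\},\qquad K_\alpha\,\mathbb E(\check\alpha-\alpha)^2\to1 .
$$

(b) *$2\log\{L(\check\gamma,\check\alpha)/\sup_{\gamma'}L(\gamma',\alpha)\}\to\chi_1^2$ in law.*

(c) *Every sequence of estimates $\alpha^*$ based on the full data, even with $\gamma$ known, satisfies*
$$
\lim_{M\to\infty}\liminf_m\ \sup_{\lambda\in\mathbb R^q,\ |h|\le M}K_\alpha\,\mathbb E_{\lambda,\gamma,\alpha_h}(\alpha^*-\alpha_h)^2\ge1,
$$
*and $\check\alpha$ attains equality.*

*Proof.* The order of $K_\alpha$ is Lemma 1(c). By (8), the maximizer $(\check u,\check h)$ of $\ell$ has bounded moments of all orders, and the maximizer of $\ell(u,0)$ is tight. The variable $\sup_ue^{\ell(u,0)}$ is tight and at least one. Maximizing the product in (15) gives
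$$
\check h=\Delta/J+o_P(1),\qquad\sup\ell-\sup_u\ell(u,0)=\Delta^2/(2J)+o_P(1).
$$
This proves (a) and (b).

For (c), give $Z\lambda$ the prior $N(0,s^2H)$. With $\gamma$ known, the data are equivalent to $(R,Z\lambda+H\varepsilon)$. Their law is within total variation distance $\mathbb E|H\varepsilon|/s$ of the law of $(R,Z\lambda)$. With $s=n$, this distance tends to zero uniformly over the shape.

In the experiment $(R,Z\lambda)$, the second component is independent of $R$ and its law is free of $h$. So this experiment is locally asymptotically normal with information $J$, by Proposition 2. Pass to a subsequence on which $J$ converges. The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local maximum risk, for any bounded symmetric bowl-shaped loss, from below by the mean loss of $N(0,1/J)$. Apply it to truncated squared error and let the truncation level increase.

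Under $\alpha_h$, Le Cam's third lemma shows that $\sqrt J(\check h-h)\to N(0,1)$, for bounded sequences $h$. The moment bounds of Lemma 2 hold at these shapes too, and the law of $\check\alpha$ is free of $\lambda$. This gives equality. ∎

Next consider any log-linear model $y=X\beta+\varepsilon$ of full rank $p$, and any nonzero linear function $\gamma$ of $\beta$. Reparametrize it as $X\beta=Z\lambda+x\gamma$. Then (G) holds automatically, with $\Gamma=\mathbb R$ and $\nu=|Ax|$. Let $\bar\gamma$ be the mean of $\gamma'$ under $\varpi$. Let $\mathcal R$ be the minimax mean squared error for $\gamma$, over $\beta\in\mathbb R^p$, when $\alpha$ is known.

**Theorem 2.** *Assume (U) and $n-p\to\infty$. For every sequence of log-linear designs and contrasts,*
$$
\mathbb E(\bar\gamma-\gamma)^2/\mathcal R\to1,
$$
*and $\varpi(\gamma'\le\gamma)$ converges in law to the uniform distribution on $(0,1)$. Thus the quantiles of $\varpi$ are asymptotically exact confidence limits for $\gamma$.*

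*Proof.* Let $\varpi_0$ have density proportional to $e^{\ell(u,0)}=f_\alpha(R-uv)/f_\alpha(R)$, where $v=Ax/\nu$. Extend $e^\ell$ by zero outside its domain. By (8) and (15),
$$
\iint(1+|u|)\big|e^{\ell(u,h)}-e^{\ell(u,0)}e^{h\Delta-Jh^2/2}\big|\,du\,dh=o_P(1).
$$
The normalizing constants are bounded away from zero in probability, by Lemma 2. Hence the $u$-marginal of $\varpi$ is within $o_P(1)$ of $\varpi_0$ in total variation, and their means satisfy $\bar u-\bar u_0=o_P(1)$. The moment bounds of Lemma 2 make the latter convergence hold in $L^2$.

Under $\varpi_0$, the variable $v^\top R-u$ has the conditional law of $v^\top R$ given $(I-vv^\top)R$. So $\varpi_0(u\le0)$ is exactly uniform.

Also $\gamma+\bar u_0/\nu$ is Pitman's best equivariant estimate for known $\alpha$. It has constant risk and is minimax in this translation model (Kiefer, 1957), so $\mathbb E\bar u_0^2=\nu^2\mathcal R$. It is unbiased by symmetry, and the Cramér–Rao inequality gives $\nu^2\mathcal R\ge4/\psi_1(\alpha)\ge c$. The ratio of the risks therefore tends to one. ∎

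Theorem 2 does not claim a normal limit, since none exists for a coefficient determined by a single observation. Normality returns when the covariates of interest are sampled independently, however the others were chosen.

**Theorem 3.** *Let $\limsup\alpha<2$ and $n-p\to\infty$. Let $Z$ be any nonrandom matrix whose column space contains the constant vector. Suppose that $g_i(\gamma)=g(x_i;\gamma)$ for a fixed infinitely differentiable function $g$, where the $x_i$ are drawn independently from a fixed compactly supported law, independently of $\varepsilon$. Let $\gamma$ be a fixed interior point of a fixed compact rectangle $\Gamma$, and assume*
$$
\mathrm{Var}\{g(x_1;\gamma')-g(x_1;\gamma'')\}\ge c|\gamma'-\gamma''|^2\qquad(\gamma',\gamma''\in\Gamma).\tag{19}
$$
*Then, with $K_\gamma$ computed given the covariates,*
$$
\big(K_\gamma^{1/2}(\check\gamma-\gamma),\ K_\alpha^{1/2}(\check\alpha-\alpha)\big)\to N_{k+1}(0,I),
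$$
*and the restricted likelihood ratio statistic for $\gamma$ converges to $\chi_k^2$.*

*Proof.* Let $D=\partial g/\partial\gamma^\top$. Since $A$ annihilates constants, every derivative of $Ag$ in $\gamma$ has mean square $O(m)$. By the Sobolev inequality, the first two derivatives are $O_P(\sqrt m)$ uniformly on $\Gamma$.

The matrix $m^{-1}D(\gamma')^\top\Pi D(\gamma'')$ has as its mean the corresponding covariance matrix of gradients, and its entries have variance $O(1/m)$. It therefore converges to that mean in probability, uniformly by the derivative bound. Integrating along segments and using (19) shows that (G) holds with $\nu=C\sqrt m$, with probability tending to one.

Fix $u$ and put $v=AD(\gamma)u/\nu$. The shift $A\{g(\gamma+u/\nu)-g(\gamma)\}$ differs from $v$ by $O_P(m^{-1/2})$. This is negligible in total variation, because the location information is bounded.

Pass to $A^\sharp$ and $W$ as in Steps 1 and 2 of Proposition 2. Put $a=A^{\sharp\top}v$ and $\widetilde S=a^\top W'(X)$. Integration by parts gives
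$$
H\,\mathbb E\nabla\widetilde S_t=M_ta,\qquad M_t=H\,\mathbb E\{W'(X_0)W'(X_t)^\top\},
$$
where $H$ now corresponds to $A^\sharp$. The matrices $M_t$ have bounded operator norm and do not depend on the covariates.

For any nonrandom $B$ of bounded operator norm and rank at most $m$, (3) gives
$$
\mathbb E|B(D-\mathbb ED)u|_4^4\le C\sum_i|B^\top e_i|^4\le Cm.
$$
Take $B=A^{\sharp\top}A$ and $B=M_tA^{\sharp\top}A$. With probability tending to one,
$$
|a|_4+\int_0^{\log m}|M_ta|_4\,dt\le m^{-1/5}.
$$
Condition on covariates satisfying these bounds. Then $\|\nabla\widetilde S\|_4\le C$ and $[\widetilde S]\le\Lambda|a|_4$, so Proposition 1 applies. As in (17), $\mathrm{Var}(a^\top V'\mid R)$ differs from its mean by $o(1)$ in $L^1$.

The location family $s\mapsto f_\alpha^\sharp(\cdot-sv)$ has constant information. At the true point, its second log-derivative is
$$
\mathrm{Var}(a^\top V'\mid R)-\mathbb E\Big(\sum a_i^2V_i''\Bigm|R\Big),
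$$
and the last term has variance $O(|a|_4^4)$. The argument for (18) applies, now with $\Psi$ exactly quadratic. This family has second derivative bounded in $L^1$ and score bounded in $L^4$, so Step 1 transfers the expansion back to $A$. With Proposition 2, we obtain
$$
\ell(u,h)=u^\top\Delta_\gamma-\tfrac12u^\top J_\gamma u+h\Delta-\tfrac12Jh^2+o_P(1),
$$
where $\Delta_\gamma=\nabla_u\ell(0,0)$ and $J_\gamma=K_\gamma/\nu^2$. The matrix $J_\gamma$ is bounded, and the Cramér–Rao inequality gives $J_\gamma\ge(c_0^2/\sigma^2)I$.

These alternatives are contiguous, by (4) and Step 3. As in that step, contiguity identifies the moment generating function of every limit of $(\Delta_\gamma,\Delta)$. The limit is normal with block-diagonal covariance. Lemma 2 now permits maximization, as in Theorem 1. ∎

Without (U), a weaker form of optimality remains.

**Theorem 4.** *Assume (G) and $n-p\to\infty$, with any shape and any $Z$. Then $\sqrt m(\check\alpha-\alpha)$ and $\nu(\check\gamma-\gamma)$ have bounded moments of all orders.*

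*If $k=0$, let $\bar\alpha$ be the mean of $\varpi$. For every compact interval $\mathcal I$ inside the interior of $\mathcal A$ and every sequence of estimates $\alpha^*$,*
$$
\liminf_m\ m\int_{\mathcal I}\Big\{\sup_\lambda\mathbb E_{\lambda,\alpha}(\alpha^*-\alpha)^2-\mathbb E_\alpha(\bar\alpha-\alpha)^2\Big\}\frac{d\alpha}\alpha\ge0 .
$$

*Proof.* The first assertion follows from (8). For the second, we may assume $\alpha^*\in\mathcal I$. Use the prior for $Z\lambda$ in Theorem 1(c), now with $s=n^2$. Up to $o(1/m)$, the integrated risk of $\alpha^*$ is at least the Bayes risk based on $R$ for the weight $d\alpha/\alpha$ on $\mathcal I$.

The Bayes estimate is the mean $\bar\alpha_{\mathcal I}$ of $\varpi$ conditioned on $\mathcal I$, and $|\bar\alpha_{\mathcal I}-\bar\alpha|\le C\varpi(\mathcal I^c)$. At each interior point of $\mathcal I$, Lemma 2 gives $m\,\mathbb E\varpi(\mathcal I^c)\to0$. So $m$ times the difference of their risks tends to zero there. This scaled difference is also bounded below uniformly on $\mathcal I$, because $m\,\mathbb E(\bar\alpha-\alpha)^2\le C$. Fatou's lemma completes the proof. ∎

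The rate $m^{-1/2}$ cannot be improved for any shape. This follows from the same reduction to $R$ and the bound $K_\alpha\le Cm$.

## 6 Special models

Suppose first that $p=o(n)$. Step 5 of Proposition 2 gives $K_\alpha\sim2n/\alpha^2$. Hence, under (G), for every shape and every such design,
$$
\sqrt n(\check\alpha-\alpha)/\alpha\to N(0,1/2).
$$
This is the limit available when all regression parameters are known.

The correction (1) does not have this property. Let $k=0$, and let the columns of $Z$ be indicators of $p=\lfloor t\sqrt n\rfloor$ individual observations, with $t>0$. Fix $\alpha$ and maximize the ordinary likelihood over $\mathcal A\subset(0,2]$. Those $p$ observations are fitted exactly, so $\widehat\alpha^2=\alpha^2\sum_{i>p}\xi_i^2/n$ with probability tending to one. The corrected estimate $\widetilde\alpha=\widehat\alpha-\widehat B(\widehat\alpha)$ satisfies
$$
\sqrt n(\widetilde\alpha-\alpha)\to N\Big(t\Big\{\frac{2+\alpha^2}{\alpha\psi_1(\alpha)}-\frac\alpha2\Big\},\ \frac{\alpha^2}2\Big).
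$$
The limiting mean is positive, because $\psi_1(\alpha)=4\,\mathbb EV''(\varepsilon_1)<2+4/\alpha^2$. The restricted likelihood uses the divisor $n-p$ in this example.

Finally, consider the model simulated by Lemonte and Cordeiro (2009),
$$
\mu_i=z_i^\top\lambda+\gamma_1\exp(\gamma_2x_i),
$$
with $x_i$ uniform on $(0,1)$. Take $\Gamma$ to be a compact rectangle in $(0,\infty)^2$. The functions $1,e^{sx},e^{s'x}$ are linearly independent for distinct positive $s,s'$, and so are $1,e^{sx},xe^{sx}$. By compactness, (19) holds. For $\alpha<2$, Theorem 3 therefore applies with any fixed linear part that includes an intercept and leaves $n-p\to\infty$.

## 7 Conclusions

For $\alpha<2$, integrating out the linear parameters removes the bias of the shape estimate at the scale of its standard error and attains the smallest possible asymptotic mean squared error. It does so for every design whose residual degrees of freedom diverge. In log-linear models it also gives valid confidence limits and asymptotically minimax estimates for every contrast.

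Two restrictions remain. The nonlinear part has fixed dimension. Also, we have not proved asymptotic normality when $\alpha\ge2$ and $p/n$ does not vanish. For $\alpha>2$, the uniform spectral gap used in Section 3 is false: with an intercept only and $R=0$, the conditional density is proportional to $e^{-nV}$, which has two wells separated by a barrier of order $n$. Whether Theorem 1 itself fails for some bimodal designs is open.
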